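# Competing Priors: How Complex Can the Winner Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian forecasters start out equally confident, observe the same $n$ data points, and the one who then expects the lowest loss wins. We ask how the number of parameters in the winner's model depends on which Gaussian priors may enter. If each agent spreads her prior variance evenly over a subset of covariates, as in Montiel Olea, Ortoleva, Pai and Prat, this number is bounded across datasets if and only if $n-1$ is at most the prior signal-to-noise ratio. This refutes their conjecture that it never exceeds $n$. If agents may spread the variance unevenly, the winner uses at most $n+1$ covariates, and this bound is attained for large $n$. If coefficients may also be correlated, the winner estimates exactly one parameter, at every sample size. Sparsity therefore need not be built into the menu of models, because competition produces it.

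Keywords: Bayesian linear regression, heterogeneous priors, free entry, sparsity.

JEL: C11, C52, D81.

## 1 Introduction

Suppose an asset goes to the forecaster who is most confident that she can predict a variable $y$ from $k$ covariates. The forecasters are Bayesians with linear models. They expect the same loss before any data arrive, and they all see the same $n$ observations. How many parameters will the winner's model have?

Montiel Olea, Ortoleva, Pai and Prat (2019, 2022), henceforth MOPP, introduced this competition. In their small-sample analysis, each agent picks a subset of covariates and divides a fixed amount of prior variance equally among them. They prove that with one observation the winner uses one covariate. On the basis of simulations, they conjecture that with $n$ observations she uses at most $n$ (MOPP 2019, Section 4.2).

Equal division serves to make agents equally confident at the outset, but many other priors do the same. An agent could consider every covariate while expecting most to matter little, or she could expect several coefficients to move together. We therefore ask a question that seems not to have been raised: *who wins when every such prior may enter?* Priors that exclude a covariate then form a set of measure zero, so a simple winner cannot be an artifact of a menu of simple models.

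**Summary of Results and Intuition.** Let $1/\gamma$ be the common prior signal-to-noise ratio, and call the number of free coefficients in a prior its dimension. We compare three nested menus. The upper bounds below hold for every dataset and any number of covariates.

| Priors that may enter | Dimension of the winner |
|---|---|
| Equal variances on a subset (MOPP) | At most $n^2-n+1$ if $\gamma(n-1)\le 1$; unbounded otherwise |
| Independent coefficients, any variances | At most $n+1$, attained for large $n$ |
| Any covariance matrix | Exactly $1$ |

The first row shows that, whatever the hyperparameters, the conjecture fails once $n>1+1/\gamma$. It can fail with probability close to one, even when the data come from a Gaussian regression with orthonormal covariates. The second row shows that free entry restores the conjecture, up to one extra covariate. The third extends the one-observation result of MOPP to all sample sizes, once agents may construct their own covariate.

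An example conveys the mechanism. Take the hyperparameters defined below to be $(a_0,b_0,\gamma)=(2,1,2)$. There are two observations, with $x=(10,10,0)$ and $x=(0,0,100)$, and $y=100$ in both.

Ann uses covariates 1 and 3 and expects a loss of about $98.6$. The first observation calls for a coefficient that is large relative to her prior, and this inflates her estimate of the noise. Bob uses all three covariates. Since the first two coincide in the sample, he has placed two thirds of his prior variance where it is needed. He cannot tell their coefficients apart, which costs him some confidence, yet his expected loss is only $87.7$. He wins the MOPP competition with three covariates and two observations.

Now let Carol enter, with two thirds of her variance on covariate 1 and one third on covariate 3. She fits the data exactly as Bob does and has no unidentified coefficient. Her expected loss is $75.5$. Bob's extra covariate was a costly way of holding unequal weights, and it stops paying once unequal weights are available.

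**Relation to Statistics and Machine Learning.** The argument for the bound $n+1$ holds the residuals fixed and minimizes a concave function over what remains. This device is used by Wipf and Rao (2004), who show that local maxima of the marginal likelihood are achieved with at most $n$ nonzero prior variances. Related support bounds appear in optimal design (Elfving, 1952) and kernel learning (Micchelli and Pontil, 2005). Optimizing fit alone over a variance budget gives the lasso (Grandvalet, 1998), which also has a solution with at most $n$ covariates. We show that for subjective loss $n$ covariates do not suffice.

The bound for equal variances deletes a random covariate using the regularized volume sampling step of Dereziński and Warmuth (2018). In our problem a deletion also changes the ridge penalty, and two terms must be controlled together with no slack at the threshold. The matching example resembles the loss from rounding an experimental design (Pukelsheim and Rieder, 1992).

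Section 2 sets up the model and Section 3 computes the posterior loss. Section 4 contains the three main theorems. Section 5 gives extensions, and Section 6 concludes. Proofs are in the Appendix.

## 2 Model

**Data.** Each agent believes that $y=x'\beta+\epsilon$, where $x\in\mathbb R^k$ and $\epsilon\,|\,x\sim\mathcal N(0,\sigma^2)$. She regards the distribution $P$ of $x$ as known. As in the one-observation result of MOPP, we take $\mathbb E_P[xx']=I_k$; Section 5 relaxes this. All agents observe $D_n=(Y,X)$, with $Y\in\mathbb R^n$ and $X\in\mathbb R^{n\times k}$. We assume throughout that $X\neq0$, since otherwise all agents tie.

**Actions and utility.** An agent with prior $\pi$ forecasts a new $y$ from a new $x$ under quadratic loss. Her minimized posterior expected loss is $L^*(\pi,D_n)$.

### 2.1 Menus and Competition

Fix shared hyperparameters $a_0>1$, $b_0>0$ and $\gamma>0$.

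**Definition 1.** *For a positive semidefinite $k\times k$ matrix $W$, the prior $\pi_W$ is*
$$\beta\,|\,\sigma^2\sim\mathcal N\Big(0,\frac{\sigma^2}{\gamma}W\Big),\qquad \sigma^2\sim\text{Inv-Gamma}(a_0,b_0).$$
*Its dimension is the rank of $W$.*

Before seeing data, this agent expects the loss $\frac{b_0}{a_0-1}(1+\operatorname{Tr}W/\gamma)$. Equal initial confidence thus amounts to a common trace, which we set to one. The three menus are
$$\begin{aligned}
\mathcal W^{\rm all}&=\{W\succeq0:\operatorname{Tr}W=1\},\\
\mathcal W^{\rm ind}&=\{W\in\mathcal W^{\rm all}: W\text{ is diagonal}\},\\
\mathcal W^{\rm eq}&=\Big\{W_J=\tfrac1{|J|}\textstyle\sum_{j\in J}e_je_j' : \emptyset\ne J\subseteq\{1,\dots,k\}\Big\},
\end{aligned}$$
where $e_j$ is the $j$th unit vector. The last menu is that of MOPP. For diagonal $W$, the dimension is the number of covariates used.

**Definition 2.** *A winner in a menu $\mathcal W$ is a minimizer of $L^*(\pi_W,D_n)$ over $W\in\mathcal W$.*

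A winner submits the highest bid in the second-price auction of MOPP when every prior in the menu is held by some bidder. Winners exist because the menus are compact and the loss is continuous.

## 3 The Posterior Expected Loss

Write $V=X/\sqrt\gamma$, with columns $v_j$, and define
$$A_W=I_n+VWV',\qquad R(W)=Y'A_W^{-1}Y,\qquad T(W)=\operatorname{Tr}\big(W-WV'A_W^{-1}VW\big).$$
The following is the decomposition of MOPP (2019, Lemma 1), evaluated for our priors.

**Lemma 1.** *The posterior mean $\hat\beta_W$ satisfies $Y-X\hat\beta_W=A_W^{-1}Y$, and*
$$L^*(\pi_W,D_n)=\frac{\ell(W)}{\gamma(2a_0+n-2)},\qquad\text{where }\ \ell(W):=\big(2b_0+R(W)\big)\big(\gamma+T(W)\big).$$

The term $R$ measures lack of fit. The term $T$ is the share of the prior variance that the data leave unresolved. For $W=W_J$ we write $A_J$, $R(J)$, $T(J)$ and $\ell(J)$. Since $W_J^2=W_J/|J|$,
$$T(J)=1-\frac{n-\operatorname{Tr}A_J^{-1}}{|J|}.\tag{1}$$

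## 4 Competing Priors

### 4.1 The winner with equal variances

**Theorem 1.** *Let the menu be $\mathcal W^{\rm eq}$.*

*i. If $\gamma(n-1)\le1$, then for every $k$ and every dataset, every winner has dimension at most $n^2-n+1$.*

*ii. If $\gamma(n-1)>1$, then for every $k\ge n$ there is a nonempty open set of datasets on which the model with all $k$ covariates is the only winner. Moreover, for every $m\ge n$ and $\varepsilon>0$, there are $k$ and a process $y=x'\beta_0+\epsilon$, with $\mathbb E[xx']=I_k$ and an independent standard normal error, under which, with probability at least $1-\varepsilon$, every winner has dimension $m$.*

To see where the threshold comes from, extend Bob's strategy. He keeps $n-1$ covariates that are indispensable but need little variance. He adds $r$ copies of one that needs a lot, for a total of $m=n-1+r$. When the data are large in scale, his lack of fit is proportional to $m/r$ and his unresolved share is $(r-1)/m$. His loss is then proportional to
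$$\frac mr\Big(\gamma+\frac{r-1}{m}\Big)=1+\gamma+\frac{\gamma(n-1)-1}{r}.\tag{2}$$
Every further copy helps exactly when $\gamma(n-1)>1$. Part (i) says that when this strategy fails, no other configuration of the data can sustain arbitrarily large winners.

For $n=1$, part (i) applies to every $\gamma$ and recovers Proposition 1 of MOPP (2019). For $n=2$, its bound of three is attained at $\gamma=1$. Let the rows of $X$ be $(3,3,0)$ and $(0,0,M)$, and let $Y=(M,M)'$. As $M\to\infty$, $\ell(J)/M^2$ tends to $29/147$ for the full model and to the larger number $24/121$ for $\{1,3\}$ and $\{2,3\}$. It is at least $1$ for every other model.

The conjecture does hold for any fixed dataset once $\gamma$ is small enough. By (1), a model with $|J|>n$ has $T(J)>1/(n+1)$, so its posterior loss diverges as $\gamma\to0$. The loss from a single nonzero column stays bounded. This may explain why simulations supported the conjecture: the one MOPP report uses $\gamma=0.001$.

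### 4.2 The winner with unequal variances

**Theorem 2.** *Let the menu be $\mathcal W^{\rm ind}$.*

*i. For every $k$ and every dataset, every winner has dimension at most $\operatorname{rank}(X)+1\le n+1$.*

*ii. There is $n_0$, depending only on the hyperparameters, such that for all $n\ge n_0$ and $k=n+1$, every winner has dimension $n+1$ on a nonempty open set of datasets.*

Thus the winner is certain that all but $n+1$ covariates are irrelevant, however many there are and whatever generates the data. Someone who keeps more can shift variance among them without changing her residuals, which imposes $n$ linear restrictions, or her total variance, which imposes one more. Her fit stays the same under this shift, while her unresolved variance is strictly concave. One of the two directions therefore leads to a more confident rival.

The extra covariate in part (ii) arises because covariates differ in two ways: in the fit they deliver per unit of variance, and in how much of that variance the data resolve. The winner may need to mix a group that is good on the first count with a group that is good on the second, even though the sample then fails to identify her coefficients.

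### 4.3 The winner with correlated coefficients

**Theorem 3.** *Let the menu be $\mathcal W^{\rm all}$. For every $n$, $k$ and dataset, every winner has dimension one. The winners are the matrices $zz'$, where $z$ is a unit vector minimizing*
$$\Big(2b_0+\|Y\|^2-\frac{(Y'Xz)^2}{\gamma+\|Xz\|^2}\Big)\Big(1+\frac1{\gamma+\|Xz\|^2}\Big).\tag{3}$$

The winner believes that $y$ depends on a single index $z'x$ and is uncertain only about its coefficient. Her index balances explanatory power against sample variation, as in the continuum regression of Stone and Brooks (1990).

For intuition, suppose a prior spans two indices. Some combination of them is orthogonal to the residuals, so at the margin it contributes uncertainty and no fit. A winner could hold that combination only if prior variance had a negative shadow value. The proof shows that a negative shadow value violates the second-order condition for a change in the correlation between the indices.

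## 5 Extensions and Implications

**Groups of covariates and other priors on the noise.** The upper bounds in Theorems 2 and 3 are two cases of one statement, which needs neither orthonormal covariates nor the inverse gamma distribution.

**Proposition 1.** *Let $\Sigma=\mathbb E_P[xx']$ be positive definite. Let agents share any prior on $\sigma^2>0$ with finite mean, and suppose $Y\ne0$. Partition the covariates into groups, and let the menu consist of all $W\succeq0$ that are block diagonal for this partition and satisfy $\operatorname{Tr}(\Sigma W)=1$. Then every winner has rank at most one in each block, and at most $\operatorname{rank}(X)+1$ nonzero blocks.*

**Model averaging.** An agent may also be unsure about $W$. Admitting such agents does not change who wins.

**Proposition 2.** *Let $\pi=\int\pi_W\,d\mu(W)$ for a probability measure $\mu$ on one of the three menus $\mathcal W$. Then $L^*(\pi,D_n)\ge\min_{W\in\mathcal W}L^*(\pi_W,D_n)$, and the inequality is strict unless $\mu$ is concentrated on winners.*

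**Confidence and accuracy.** A winner with one parameter need not be protected from overfitting. Her index may load on every covariate, and the competition has selected it using the same data on which she judges it.

**Proposition 3.** *Let $y=x'\beta_0+\epsilon$, with $x\sim\mathcal N(0,I_k)$ independent of $\epsilon\sim\mathcal N(0,\sigma_0^2)$. Let $n\to\infty$ with $k/n\to\kappa\in(0,1)$ and $\|\beta_0\|$ bounded. In probability, the posterior expected loss of the winner in $\mathcal W^{\rm all}$ converges to $\sigma_0^2(1-\kappa)$, while her true mean squared forecast error converges to $\sigma_0^2/(1-\kappa)$.*

With half as many covariates as observations, she incurs four times the loss she expects.

## 6 Discussion and Conclusion

Whether selection on confidence keeps models small depends on the menu. When priors must weight their covariates equally, redundant covariates substitute for unequal weights, and beyond a sharp threshold the winner can be arbitrarily large. Free entry removes this motive. Every winner then has at most $n+1$ parameters, or exactly one if coefficients may be correlated.

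Two quantitative questions remain. Below the threshold, we do not know whether the quadratic bound of Theorem 1 can be made linear. We also have not determined the smallest $n$ for which the bound $n+1$ is attained. In addition, our lower bounds use constructed distributions and datasets, so they do not say how often large winners arise under a given design.

### 6.1 Related Literature

The closest work is MOPP. Besides the case $n=1$, they show that small models prevail when the noise variance is known, when bids precede the data, and under priors that drift with the sample size. In those cases differences in fit vanish or become negligible. Our bounds keep the trade-off between fit and estimation uncertainty and hold dataset by dataset. We know of no earlier bound of this kind for $n\ge2$.

Other work selects models by other criteria. Gabaix (2014) derives sparsity from a cost of attention. Schwartzstein and Sunderam (2021) select models by their fit to past data, and Jin (2026) studies which of the best-fitting parameters a single Bayesian comes to believe. Eliaz, Spiegler and Weiss (2021) ask how far a freely chosen misspecified model can distort an estimated correlation. In statistics, Ebrahimi, Soofi and Soyer (2010) allocate prior variance to maximize the information in the sample, a criterion that does not involve realized fit.

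## A Appendix

### A.1 Proof of Lemma 1

Given $\sigma^2$ and $X$, the vector $Y$ is $\mathcal N(0,\sigma^2A_W)$. The posterior of $\sigma^2$ is therefore Inv-Gamma$(a_0+n/2,\ b_0+R/2)$, with mean $(2b_0+R)/(2a_0+n-2)$. Given $\sigma^2$ and $D_n$, the vector $\beta$ is normal with mean $\hat\beta_W=\gamma^{-1/2}WV'A_W^{-1}Y$ and covariance $\sigma^2\gamma^{-1}(W-WV'A_W^{-1}VW)$. The mean does not depend on $\sigma^2$, and $X\hat\beta_W=(A_W-I)A_W^{-1}Y$. The optimal forecast $x'\hat\beta_W$ thus has expected loss $\mathbb E[\sigma^2|D_n](1+T/\gamma)$. ∎

### A.2 Proof of Theorem 1

**Proof of (i).** Let $|J|=m\ge n^2-n+2$, so that $m\ge n+1$. If all columns in $J$ are zero, then $R(J)=\|Y\|^2$ and $T(J)=1$, and any single nonzero column does strictly better. Otherwise we show that $\ell(J\setminus j)<\ell(J)$ for some $j\in J$.

*Step 1 (Random deletion).* Let $S=\sum_{j\in J}v_jv_j'$ and $B=(m-1)I+S$. Let $t_1,\dots,t_n\in[0,1)$ be the eigenvalues of $SB^{-1}$, and put $d=\sum_it_i\in(0,n)$. The numbers $h_j=v_j'B^{-1}v_j$ lie in $[0,1)$ and sum to $d$. Delete $j$ with probability $(1-h_j)/(m-d)$. Since $A_{J\setminus j}^{-1}=(m-1)(B-v_jv_j')^{-1}$, the Sherman–Morrison formula gives
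$$\mathbb E\,A_{J\setminus j}^{-1}=(m-1)\Big(B^{-1}+\frac{B^{-1}SB^{-1}}{m-d}\Big).$$
This matrix and $A_J^{-1}$ are diagonal in an eigenbasis of $S$. Their eigenvalues are, respectively,
$$(1-t_i)\Big(1+\frac{t_i}{m-d}\Big)\qquad\text{and}\qquad\frac{m(1-t_i)}{m-t_i},$$
whose ratio is $1+\frac{t_i(d-t_i)}{m(m-d)}$. Hence
$$\mathbb E\,A_{J\setminus j}^{-1}\preceq(1+\rho)A_J^{-1},\qquad\text{where }\ \rho=\frac{\psi}{m(m-d)},\quad\psi=\max_it_i(d-t_i).\tag{4}$$

*Step 2 (Reduction to a scalar inequality).* Put
$$c=\operatorname{Tr}A_J^{-1}=\sum_i\frac{m(1-t_i)}{m-t_i},\qquad f=n-c=\sum_i\frac{(m-1)t_i}{m-t_i}>0.$$
By (1) and (4),
$$\mathbb E[2b_0+R(J\setminus j)]\le(1+\rho)(2b_0+R(J)),\qquad\mathbb E[\gamma+T(J\setminus j)]\le1+\gamma-\frac{f-\rho c}{m-1}.$$
By Cauchy–Schwarz, $\min_j\ell(J\setminus j)\le\big(\mathbb E\sqrt{\ell(J\setminus j)}\big)^2$ is at most the product of these two expectations. It therefore suffices to show
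$$(1+\rho)\Big(1+\gamma-\frac{f-\rho c}{m-1}\Big)<1+\gamma-\frac fm.$$
After multiplying by $m(m-1)(m-d)$ and rearranging, this becomes
$$\psi\,\Gamma<f(m-d),\qquad\text{where }\ \Gamma=(1+\gamma)(m-1)+(1+\rho)c-f.\tag{5}$$
Note that $\Gamma>0$, because $f<n\le m-1$.

*Step 3 (Verifying (5)).* If $n=1$, then $\psi=0$ and (5) holds. For $n\ge2$ we have $1+\gamma\le n/(n-1)$, and there are three cases.

*Case $n\ge3$, $d\ge2$.* Let $\eta=n-d>0$. The function $t(d-t)$ increases on $[0,1]$, so $\psi\le d-1=n-1-\eta$. Also
$$c\le\frac{m\eta}{m-1},\qquad\Gamma\le\frac{n(m-n)}{n-1}+(2+\rho)c.$$
Using $f(m-d)=(n-c)(m-n+\eta)$, we obtain
$$\begin{aligned}
f(m-d)-\psi\Gamma&\ge\eta\,\frac{n(m-1)}{n-1}-c\big[m-n+\eta+(n-1-\eta)(2+\rho)\big]\\
&\ge\eta\,\frac{n(m-1)}{n-1}-\frac{m\eta}{m-1}\big[m+n-2+(n-1)\rho\big]\\
&=\frac{\eta}{m-1}\Big[\Big(\frac{(m-1)^2}{n-1}-mn\Big)+\big(1-(n-1)m\rho\big)\Big].
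\end{aligned}$$
The first term in the last bracket is positive because $(m-1)^2>m(m-2)\ge mn(n-1)$. The second is positive because $m\rho\le(n-1)/(m-n)$ and $m-n>(n-1)^2$.

*Case $n\ge3$, $d<2$.* Here $\psi\le d^2/4<d/2<1$ and $m\ge2n+2$. Thus $\rho<1/(m(m-2))$ and $(1+\rho)n<n+\frac12\le\frac{m-1}2$. Consequently
$$\Gamma\le\tfrac32(m-1)+(1+\rho)n-2f<2(m-1-f).$$
Since $f\ge(m-1)d/m$, we get $\psi\Gamma<d(m-1-f)\le f(m-d)$.

*Case $n=2$.* Here $m\ge4$ and $\gamma\le1$. Let $s=d/2\in(0,1)$, so that $\psi\le s^2$. This bound and the convexity of $t/(m-t)$ give
$$1+\rho\le\frac{(m-s)^2}{m(m-2s)},\qquad f\ge\frac{2(m-1)s}{m-s},\qquad c\le\frac{2m(1-s)}{m-s}.$$
For (5) it suffices that $s^2[2(m-1)+(1+\rho)c]<f(m-2s+s^2)$. By the three bounds, this follows from
$$s\Big[m-1+\frac{(1-s)(m-s)}{m-2s}\Big]<(m-1)\Big[1-\frac{s(1-s)}{m-s}\Big].$$
Subtracting $s(m-1)$ and dividing by $1-s$ shows that the last inequality is equivalent to $s\big(\frac{m-s}{m-2s}\big)^2<m-1$. The left side is below $9/4$, and the right side is at least $3$. ∎

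**Proof of (ii).** Fix $m\ge n$ and put $r=m-n+1$.

**Lemma 2.** *If $\gamma(n-1)>1$, there is $\rho_0>0$ with the following property. Let $\eta\in\mathbb R^n$ have nonzero entries, with $\sum_{i\ge2}\eta_i^2\le\rho_0\eta_1^2$. Let $r_1=r$ and $1\le r_i\le r$ for $i\ge2$. Consider datasets indexed by $M\to\infty$ in which $Y/M^2\to\eta$, exactly $r_i$ columns of $V$ equal $\pm Me_i$ for each $i$, and all other columns are zero. Then for large $M$ every winner has dimension $m$.*

*Proof.* A winner contains a nonzero column, as shown in part (i). It contains no zero column: deleting one raises $A_J$ in the semidefinite order, so it weakly lowers $R$ and, by (1), strictly lowers $T$.

Let $J$ consist of $m_i$ columns equal to $\pm Me_i$ for each $i$, and put $s=\sum_im_i$. There are finitely many such vectors of counts. The matrix $A_J$ is diagonal, with entries $1+m_iM^2/s$. If some $m_i=0$, then $\ell(J)/M^2\to\infty$. Otherwise
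$$\frac{\ell(J)}{M^2}\to\big((1+\gamma)s-n\big)\sum_i\frac{\eta_i^2}{m_i}.\tag{6}$$
Consider the right side on $\{1,\dots,r\}^n$, first with $\eta_2=\dots=\eta_n=0$. It is strictly increasing in each of $m_2,\dots,m_n$. When these all equal one, it is $\eta_1^2$ times (2), with $m_1$ in place of $r$, and so it is strictly decreasing in $m_1$. Its unique minimizer is thus $(r,1,\dots,1)$. By finiteness, this remains true whenever $\sum_{i\ge2}\eta_i^2/\eta_1^2$ is at most some $\rho_0>0$. These counts sum to $m$. ∎

For the first claim of (ii), take $k=m$, $r_2=\dots=r_n=1$, $Y=M^2\eta$ and $M$ large. The full model is then the only winner. The finitely many strict inequalities that express this persist on a neighborhood of the dataset.

For the second claim, choose an integer $K>n^2/\varepsilon$ and a number $b>1$ with $b^2\ge n/\rho_0$. Let $N$ be a multiple of $K$. Give each market $p\in\{1,\dots,N\}$ a level $l(p)\in\{1,\dots,K\}$, with equally many markets at each level. An observation draws a uniform market $\omega$ and independent uniform signs $\xi_1,\dots,\xi_r$. Its $k=Nr$ covariates are
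$$x_{p,j}=\sqrt N\,\mathbf 1\{\omega=p\}\,\xi_j,$$
so $\mathbb E[xx']=I_k$. Let the true coefficient on $x_{p,1}$ be $\sqrt N\,b^{l(p)}/\gamma$, and let all other coefficients be zero.

With probability at least $1-n^2/K>1-\varepsilon$, the $n$ observations have distinct levels $l_i$, and hence distinct markets. On this event, order them so that $l_1$ is largest, and put $M^2=N/\gamma$. For each $i$, exactly $r$ columns of $V$ equal $\pm Me_i$, and the remaining columns are zero. Moreover $Y_i/M^2=\pm b^{l_i}+\epsilon_i/M^2$.

The joint law of the levels, signs and errors does not depend on $N$. For each of their realizations with distinct levels, Lemma 2 applies as $N\to\infty$. By bounded convergence, the probability that every winner has dimension $m$ exceeds $1-\varepsilon$ for large $N$. ∎

### A.3 Proof of Proposition 1, Theorem 2(i) and Theorem 3

In the setting of Proposition 1, redefine $T(W)=\operatorname{Tr}[\Sigma(W-WV'A_W^{-1}VW)]$. The argument of A.1 shows that the loss is proportional to $\Phi=\phi(R)(\gamma+T)$, where $\phi(R)$ is the posterior mean of $\sigma^2$.

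For the inverse gamma prior, $\phi$ is affine, positive and increasing. For a general prior, the likelihood of $\sigma^2$ is proportional to $\sigma^{-n}e^{-R/(2\sigma^2)}$, and $R>0$ because $Y\ne0$. So $\phi$ is smooth and positive, and $\phi'=-\frac12\operatorname{Cov}(\sigma^2,\sigma^{-2}\,|\,D_n)\ge0$. We use only these properties.

*Step 1 (Derivatives).* Define
$$u=A_W^{-1}Y,\quad g=V'u,\quad G=V'A_W^{-1}V,\quad Q=I-WG,\quad H=Q'\Sigma Q.$$
Since $Q=(I+WV'V)^{-1}$, the matrix $H$ is positive definite. Also $T=\operatorname{Tr}(\Sigma QW)$.

Along $W+tZ$, with $Z$ symmetric, we have $\dot G=-GZG$, $\dot g=-GZg$ and $\dot Q=-QZG$. The derivative of $QW$ is therefore $QZQ'$, and
$$\dot R=-g'Zg,\quad\ddot R=2g'ZGZg,\quad\dot T=\operatorname{Tr}(ZH),\quad\ddot T=-2\operatorname{Tr}(ZGZH).\tag{7}$$
In particular, $\ddot T<0$ whenever $VZ\ne0$.

*Step 2 (First-order condition).* Let $W$ be a winner. Let $\mathcal Z$ be the space of symmetric block diagonal matrices whose range lies in that of $W$. If $Z\in\mathcal Z$ and $\operatorname{Tr}(\Sigma Z)=0$, then $W+tZ$ is in the menu for all small $|t|$.

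Let $\Phi_R\ge0$ and $\Phi_T>0$ be the partial derivatives of $\Phi$ at the winner. Put $\lambda=\Phi_R/\Phi_T$ and $\Lambda=\lambda gg'-H$. By (7), $\dot\Phi=-\Phi_T\operatorname{Tr}(Z\Lambda)$. Hence there is a multiplier $\mu$ such that
$$\operatorname{Tr}(Z\Lambda)=\mu\operatorname{Tr}(Z\Sigma)\qquad\text{for all }Z\in\mathcal Z.\tag{8}$$

*Step 3 (Every index in use varies in the sample).* We have $VW\ne0$. Otherwise $R=\|Y\|^2$ and $T=1$, and a prior on one nonzero column would do strictly better. It follows that $T<1$.

The identity $QW=QWQ'+WV'A_W^{-2}VW$ gives $\operatorname{Tr}(WH)\le T$. Taking $Z=W$ in (8) then yields
$$\mu=\lambda g'Wg-\operatorname{Tr}(WH)>-1.$$
Let $z\ne0$ lie in the range of one block of $W$. If $Vz=0$, then $g'z=0$ and $Qz=z$, so taking $Z=zz'$ in (8) would give $\mu=-1$. Hence $Vz\ne0$, and so $z'Gz>0$.

*Step 4 (Each block has rank at most one).* Suppose some block has rank two or more. Its range contains vectors $z_1,z_2$ with $z_i'\Sigma z_j=\mathbf 1\{i=j\}$ and $g'z_1=0$. By (8), $z_i'\Lambda z_j=\mu\mathbf 1\{i=j\}$. In particular $\mu=-z_1'Hz_1<0$.

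Take $Z=z_1z_2'+z_2z_1'$. Then $Z\in\mathcal Z$ and $\operatorname{Tr}(\Sigma Z)=0$, so $\dot\Phi=0$. Since $\dot R=-g'Zg=0$, also $\dot T=0$. Moreover $Z\Lambda Z=\mu(z_1z_1'+z_2z_2')$. By (7) and Step 3,
$$\ddot\Phi=\Phi_R\ddot R+\Phi_T\ddot T=2\Phi_T\operatorname{Tr}(GZ\Lambda Z)=2\Phi_T\,\mu\,(z_1'Gz_1+z_2'Gz_2)<0.$$
This contradicts the optimality of $W$.

*Step 5 (Counting blocks).* We can now write $W=\sum_{b=1}^mz_bz_b'$, with nonzero vectors $z_b$ supported on distinct groups. Suppose $m>\operatorname{rank}(X)+1$. For $Z=\sum_b\zeta_bz_bz_b'$, the conditions
$$VZg=0,\qquad\operatorname{Tr}(\Sigma Z)=0$$
impose at most $\operatorname{rank}(X)+1$ independent linear restrictions on $\zeta$. They therefore have a solution $\zeta\ne0$.

For this $Z$ we have $A_{W+tZ}\,u=Y$, so $R=Y'u$ is constant along the line. The $z_b$ are linearly independent and each $Vz_b$ is nonzero, so $VZ\ne0$ and $\ddot T<0$. For small $t$, one of $W\pm tZ$ then has a strictly lower loss, a contradiction.

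This proves Proposition 1. Theorem 2(i) is the case of singleton groups, and the first claim of Theorem 3 is the case of one group. Finally, for $W=zz'$ the Sherman–Morrison formula shows that $\ell(W)/\gamma$ equals (3). ∎

### A.4 Proof of Theorem 2(ii)

*Step 1 (The dataset).* Let $n\ge3$ and $k=n+1$. Split the covariates into groups $J_1,J_2$ of sizes $N_1=\lfloor k/2\rfloor$ and $N_2=k-N_1$. Put
$$\alpha_1=1+3/\gamma,\quad\alpha_2=1,\quad\delta_1=\sqrt n,\quad\delta_2=n^2,\quad\nu_*=2+\frac3{2\gamma}.$$
The first row of $V$ equals $\sqrt{\alpha_p}$ on $J_p$. For each $p$ there are $N_p-1$ further rows. They are $\sqrt{\delta_p}$ times an orthonormal basis of the vectors that are supported on $J_p$ and sum to zero. This gives $n$ rows in all. Let $Y=\sqrt{2b_0}\,\nu_*e_1$.

*Step 2 (An exact formula).* For $W=\operatorname{diag}(w)$, let $q^p$ be the vector with entries $q_j=w_j/(1+\delta_pw_j)$, $j\in J_p$. Define
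$$Q_p=\sum_{j\in J_p}q_j,\qquad\kappa_p=\frac1{1-\delta_pQ_p/N_p},\qquad s_p=\kappa_pQ_p,\qquad\Delta_p=\|q^p\|^2-\frac{Q_p^2}{N_p}\ge0.$$
These are well defined because $q_j<1/\delta_p$. Note that $\kappa_p=1+\delta_ps_p/N_p$.

Let $\theta\sim\mathcal N(0,W)$, and observe $V\theta$ with independent standard normal noise. The observation has covariance $A_W$, and $T(W)$ is the trace of the conditional covariance of $\theta$. Given only the last $n-1$ coordinates, the two groups are independent, with covariances
$$C_p=\operatorname{diag}(q^p)+\frac{\kappa_p\delta_p}{N_p}\,q^p(q^p)'.$$
For positive weights, this follows by inverting the precision matrix $\operatorname{diag}(1/w_j)+\delta_p(I-\mathbf 1\mathbf 1'/N_p)$. For zero weights it follows by continuity.

We have $C_p\mathbf 1=\kappa_pq^p$ and $\mathbf 1'C_p\mathbf 1=s_p$. The first coordinate of the observation thus has conditional variance
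$$\nu=1+\alpha_1s_1+s_2.$$
Hence $(A_W^{-1})_{11}=1/\nu$ and $R(W)=2b_0\nu_*^2/\nu$. Conditioning on that coordinate lowers the trace by $\sum_p\alpha_p\kappa_p^2\|q^p\|^2/\nu$. Substituting $\|q^p\|^2=Q_p^2/N_p+\Delta_p$ gives
$$T(W)=\tau_n(s)+c_1\Delta_1+c_2\Delta_2,$$
where
$$\begin{aligned}
\tau_n(s)&=\sum_p\Big[\Big(1-\frac1{N_p}\Big)\frac{s_p}{1+\delta_ps_p/N_p}+\frac{s_p}{N_p}\Big(1-\frac{\alpha_ps_p}\nu\Big)\Big],\\
c_p&=\kappa_p\Big[\frac{\delta_p}{N_p}\Big(1-\frac{\alpha_ps_p}\nu\Big)-\frac{\alpha_p}\nu\Big].
\end{aligned}$$

*Step 3 (A lower bound in two variables).* The map $q\mapsto q/(1-\delta_pq)$ sends $q_j$ to $w_j$, and its second derivative is at least $2\delta_p$. Expanding around $Q_p/N_p$ gives $\sum_{j\in J_p}w_j\ge s_p+\delta_p\Delta_p$. Therefore
$$1-s_1-s_2\ge\delta_1\Delta_1+\delta_2\Delta_2.\tag{9}$$
In particular, $s=s(W)$ lies in the triangle $\mathcal T=\{s\ge0:s_1+s_2\le1\}$.

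Since $1-s_2/\nu\ge1/\nu$ and $\delta_2\ge N_2$, we have $c_2\ge0$. Also $c_1\ge-\alpha_1(1+\delta_1/N_1)$. With $\varepsilon_n=\alpha_1(1/\delta_1+1/N_1)$, inequality (9) yields
$$\ell(W)\ge F_n(s):=2b_0\Big(1+\frac{\nu_*^2}\nu\Big)\Big(\gamma+\tau_n(s)-\varepsilon_n(1-s_1-s_2)\Big).\tag{10}$$
If $s$ is on the edge $s_1+s_2=1$, then (9) forces $\Delta_1=\Delta_2=0$. In that case $w_j=s_p/N_p$ on $J_p$, and (10) is an equality. Every point of the edge arises from such weights.

*Step 4 (Minimizing the bound).* As $n\to\infty$, we have $\delta_1/N_1\to0$, $\delta_2/N_2\to\infty$ and $\varepsilon_n\to0$. Hence, uniformly on $\mathcal T$,
$$F_n(s)\to F(s)=2b_0\big(1+\nu_*^2/\nu\big)(\gamma+s_1).$$
Likewise $\partial F_n/\partial s_2\to\partial F/\partial s_2$ uniformly on $\mathcal T\cap\{s_2\ge1/4\}$.

The derivative $\partial F/\partial s_2$ is negative throughout $\mathcal T$, so $F$ is minimized on the edge. There $\nu=2+3s_1/\gamma$, and
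$$F=\frac{2b_0\gamma}3\Big(1+\frac{\nu_*^2}\nu\Big)(\nu+1).$$
This has its unique minimum at $\nu=\nu_*$, that is, at $s=(1/2,1/2)$.

For large $n$, every minimizer of $F_n$ on $\mathcal T$ therefore has $s_1,s_2>1/4$. It also lies on the edge, because $\partial F_n/\partial s_2<0$ in that region. By Step 3, $\min\ell=\min F_n$, so $s(W)$ minimizes $F_n$ for every winner $W$. Every winner thus has $w_j=s_p/N_p>0$ for all $j$.

By the maximum theorem, the set of winners is upper hemicontinuous in the dataset. Hence all winners have $n+1$ positive weights on a neighborhood of this dataset. ∎

### A.5 Proof of Proposition 2

The posterior under $\pi$ is the mixture of the posteriors under the $\pi_W$, with weights $\mu(\cdot|D_n)$. The minimum of an average is at least the average of the minima, so
$$L^*(\pi,D_n)\ge\int L^*(\pi_W,D_n)\,d\mu(W|D_n).$$
Every $\pi_W$ gives $Y$ a positive density, so $\mu(\cdot|D_n)$ and $\mu$ have the same null sets. Both claims follow. ∎

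### A.6 Proof of Proposition 3

Let $\tilde\beta$ be the least squares estimator, $\mathrm{RSS}$ its residual sum of squares, and $\underline\lambda$ the smallest eigenvalue of $X'X$. We use three standard facts:

- $\mathrm{RSS}/\sigma_0^2$ is distributed as $\chi^2_{n-k}$.
- $\|\tilde\beta-\beta_0\|^2/\sigma_0^2$ is distributed as the ratio of independent $\chi^2_k$ and $\chi^2_{n-k+1}$ variables.
- $\underline\lambda/n\to(1-\sqrt\kappa)^2$ in probability (Silverstein, 1985).

For any $W$, Lemma 1 and $A_W\succeq I$ give
$$R(W)\ge\|A_W^{-1}Y\|^2=\mathrm{RSS}+\|X(\hat\beta_W-\tilde\beta)\|^2.$$
For $z=\tilde\beta/\|\tilde\beta\|$, we have $T(zz')\le\gamma/\underline\lambda$ and
$$R(zz')=\min_t\big\{\|Y-tXz\|^2+\gamma t^2\big\}\le\mathrm{RSS}+\gamma\|\tilde\beta\|^2.$$
A winner $W$ therefore satisfies
$$\mathrm{RSS}+\|X(\hat\beta_W-\tilde\beta)\|^2\le\frac{\ell(W)}\gamma\le\big(2b_0+\mathrm{RSS}+\gamma\|\tilde\beta\|^2\big)\Big(1+\frac1{\underline\lambda}\Big)=\mathrm{RSS}+O_p(1).$$
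By Lemma 1, her posterior loss converges to $\sigma_0^2(1-\kappa)$. The same display gives $\|\hat\beta_W-\tilde\beta\|^2=O_p(1/n)$. Her true loss, $\sigma_0^2+\|\hat\beta_W-\beta_0\|^2$, thus converges to $\sigma_0^2+\sigma_0^2\kappa/(1-\kappa)=\sigma_0^2/(1-\kappa)$. ∎
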